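# KRONECKER SCALING SQUARES THE CAPACITY OF PRECONDITIONED CLIPPING UNDER DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioned clipping shapes privacy noise using Adam's second moments, which are themselves estimated from the noisy gradients. SCP-Clip is analyzed with an entrywise preconditioner but is implemented, for efficiency, with a row–column Kronecker approximation. We ask what this approximation costs in the long run, and find that it can be unboundedly better than the preconditioner it approximates. Let Θ be the signal-to-noise ratio of one release divided by 1 − β₂. For every gradient sequence, the calibrated entrywise preconditioner spends almost all of its clipping budget on O(Θ) entries, however large the layer. For the Kronecker preconditioner on an m × n layer with stationary gradient magnitudes, we determine the limiting law: the Sinkhorn scaling of the gradient second moments, multiplied by independent Gamma row and column factors. Self-estimation inflates the privacy noise by the factor 1/[(1 − m/Θ)(1 − n/Θ)], which diverges when either side reaches Θ. The approximation therefore supports order Θ² parameters.

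## 1 INTRODUCTION

Differentially private training clips per-example gradients and perturbs their sum (Abadi et al., 2016). Scale-then-privatize methods carry out both steps in coordinates rescaled by the optimizer's second moments (Li et al., 2023; Ganesh et al., 2025). SCP-Clip (Anonymous, 2027) does so layer by layer, with a scalar that keeps gradient norms near the clipping threshold.

This design contains a feedback loop. An entry with a large second moment receives more noise, and that noise enters its next second moment. Existing analyses do not control the resulting fluctuations. Ganesh et al. (2025) argue that the steady state recovers the noiseless preconditioner up to a scalar. The utility bound for SCP-Clip contains the noise energy of the learned preconditioner as a term that is left unevaluated.

SCP-Clip also has two versions. Its analysis uses one scale per entry. Its implementation keeps the full Adam state but fits row and column factors to it in log space, so that gradient norms can be computed implicitly. We ask whether the two versions learn similar geometries, and show that they do not. Our contributions are as follows:

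1. We prove a nonasymptotic capacity bound for the entrywise preconditioner. It holds for arbitrary adaptive gradients and arbitrary scale controllers.
2. We identify the limiting law of the Kronecker preconditioner. Although every step performs a least-squares fit in log space, the loop as a whole performs Sinkhorn balancing.
3. We compute its noise inflation exactly. The threshold depends on the side lengths of the layer rather than their product, which separates the two versions by an unbounded factor.

## 2 PRELIMINARIES

**Notation.** We consider one m × n layer and put $d=mn$. Products, powers, logarithms and exponentials act entrywise. We write $\operatorname{avg}$ for the average of the entries, $\|\cdot\|$ for the largest absolute entry, and $\|\cdot\|_1,\|\cdot\|_2$ for entrywise norms. Expectation given everything before step $t$ is $\mathbb E_t$.

**Preconditioned clipping.** Let $B$ be the batch size, $C_l$ the layer threshold, $C$ the global threshold and $\sigma$ the noise multiplier. For a positive matrix $P_t$ determined by the past, the release is

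$$\tilde g_t=\frac{\sigma C}{B}P_t^{-1}(\mu_t+\xi_t),\qquad \mu_t=\frac1{\sigma C}\sum_{i=1}^B \mathrm{Clip}(P_tg^{(i)},C_l),$$

where $\xi_t$ has independent standard Gaussian entries. Put $\tau=\sigma C/(BC_l)$, so that $\|\mu_t\|_2\le1/\tau$. With $L$ equal layer thresholds, $\tau=\sigma\sqrt L/B$. Writing $\beta=\beta_2$ and $\eta=1-\beta$, Adam updates

$$v_{t+1}=\beta v_t+\eta\tilde g_t^2 .$$

**The two preconditioners.** Let $(\Pi x)_{ij}$ be the mean of row $i$ plus the mean of column $j$ minus $\operatorname{avg}x$. Algorithm 1 and Appendix G of Anonymous (2027) use, respectively,

$$P_t=\rho_t v_t^{-1/2}\quad\text{(entrywise)},\qquad P_t=\rho_t\exp(-\tfrac12\Pi\log v_t)\quad\text{(Kronecker)}.$$

The scalar $\rho_t>0$ is chosen by a controller and absorbs Adam's bias correction. We set the numerical stabilizer to zero throughout.

## 3 THE PRECONDITIONING FEEDBACK LOOP

### 3.1 Gain and Capacity

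Define the *gain* $\kappa_t=(\sigma C/(B\rho_t))^2$, and put $\gamma_t=\eta\kappa_t/\beta$ and $z_t=(\xi_t+\mu_t)^2$. Then $x_t=\log v_t$ satisfies

$$x_{t+1}=x_t+\log\beta+\Delta_t,\qquad \Delta_t=\log(1+\gamma_te^{-r_t}z_t). \tag{1}$$

Here $r_t=0$ in the entrywise version. In the Kronecker version, $r_t=\Pi^\perp x_t=x_t-\Pi x_t$ is the residual of the fit.

If $\mathbb E_t\|\mu_t\|_2^2\le b$, we call

$$\Theta=b/\eta$$

the *capacity*. The choice $b=B^2/(\sigma^2L)$ is always valid. For independent examples whose clipped gradients have mean zero, so is $b=B/(\sigma^2L)$.

### 3.2 Budget Shares and Calibration

Fix a positive matrix $s$ of reference gradient magnitudes. The *shares*

$$w_t=(P_ts)^2/\|P_ts\|_2^2$$

describe how the clipping budget is divided among the entries. Perfect entrywise whitening gives $w_t=1/d$. Let $\mathrm{Tail}_k(w)$ be the total share outside the $k$ largest entries.

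The controller is *exactly calibrated* if $\|P_ts\|_2=C_l$ at every step. The noise energy is then proportional to $\|P_t^{-1}\|_2^2=C_l^{-2}\sum s_{ij}^2/w_{t,ij}$. By the *standard start* we mean the constant matrix $v_0$ for which $\kappa_0=1$.

There is a unique matrix $S$, obtained by positively rescaling the rows and columns of $s^2$, with row sums $1/m$ and column sums $1/n$ (Sinkhorn, 1967). We measure noise relative to these shares:

$$N_t=\frac{\sum_{ij}s_{ij}^2/w_{t,ij}}{\sum_{ij}s_{ij}^2/S_{ij}}.$$

If $\max s/\min s=O(1)$, the marginal equations show that the row scalings have bounded ratios, as do the column scalings. Hence $S_{ij}\asymp1/d$, and perfect entrywise whitening would give $N_t\asymp1$.

## 4 ANALYSIS

### 4.1 The Entrywise Preconditioner

**Theorem 4.1 (Capacity bound for arbitrary data).** *Use the entrywise preconditioner with $\eta\le1/2$ and any gradients satisfying $\mathbb E_t\|\mu_t\|_2^2\le b$.*

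*(a) Take any start and any controller with $T^{-1}\sum_{t<T}\mathbb E\kappa_t^2\le\bar\kappa^2$, where $\bar\kappa\ge1$. For every integer $k\ge1$ and every $\kappa_*\in(0,1]$,*

$$\frac1T\sum_{t<T}\mathbb E\big[\mathrm{Tail}_{2k}(w_t)\mathbf 1\{\kappa_t\ge\kappa_*\}\big]\le\frac{c_0\bar\kappa}{\kappa_*^2}\left(\frac{\Theta+1}{k}+\sqrt{\frac{\log d}{\eta^2T}}\right),$$

*where $c_0$ is an absolute constant.*

*(b) Assume exact calibration, the standard start and $\max s/\min s=O(1)$. Let $\eta\to0$ with $b$ fixed and $\eta^2T/\log d\to\infty$, and draw $t$ uniformly from $\{0,\dots,T-1\}$. Then $\mathbb E\,\mathrm{Tail}_{2k}(w_t)\to0$ whenever $k/\Theta\to\infty$. If $d/\Theta\to\infty$, then $N_t\to\infty$ in probability.*

**Proof sketch.** Up to a common shift, the log-shares perform random walks. The signal can only push them down, and its total push is bounded. A smoothed average of the top $k$ log-shares gains from diffusion whenever much mass lies beyond rank $2k$. However, this average cannot grow faster than the largest unpushed walk. Appendix A gives the proof.

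### 4.2 The Kronecker Preconditioner

**Condition (stationary magnitudes).** The controller is exactly calibrated, $\max s/\min s=O(1)$, and

$$\mathbb E_t\mu_t^2=b\,w_t,\qquad \mu_t^2\le w_t/\tau^2. \tag{2}$$

For example, let the gradients be independent copies of $g=\omega s\zeta$, where $\omega>0$ is a random scalar, $\zeta$ is a random sign matrix, and $g$ has the same law as $-g$. The signs may be arbitrarily dependent, and $\omega$ may be heavy-tailed. Then (2) holds with $b=\mathbb E\min(\omega,1)^2/(\tau^2B)$. In this example the mean slack feedback of SCP-Clip depends on $P_t$ only through $\|P_ts\|_2$. After normalizing $\omega$, exact calibration therefore means running at its equilibrium scale.

**Theorem 4.2 (Limiting law and noise inflation).** *Use the Kronecker preconditioner with the standard start, under the condition above. Fix $b,\tau>0$ and let $\eta\to0$. Suppose that $m\asymp n$, that $d\ge\Theta$, and that*

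$$\lambda=m/\Theta\to\lambda_0<\infty,\qquad\lambda'=n/\Theta\to\lambda_0'<\infty .$$

*Let $\eta T/d\to\infty$ with $T\le\eta^{-O(1)}$, and draw $t$ uniformly from $\{0,\dots,T-1\}$.*

*(a) There is a coupling with mutually independent Gamma variables $G_1,\dots,G_m$ and $G'_1,\dots,G'_n$, of mean one and variances $\lambda$ and $\lambda'$ respectively, such that*

$$\sum_{ij}\big|w_{t,ij}-S_{ij}G_iG'_j\big|\to0\quad\text{in probability}.$$

*(b) In probability,*

$$N_t\to\begin{cases}\dfrac1{(1-\lambda_0)(1-\lambda_0')},&\max(\lambda_0,\lambda_0')<1,\\[2mm] \infty,&\text{otherwise.}\end{cases}$$

**Proof sketch.** The difficulty is that Adam retains the residual $r_t$, which has order $\sqrt\eta$. Through (1), it contributes a drift of order $\eta^2$ to each row. The restoring force of the data has order $\eta/d$, which can be as small as $\eta^3$. We cancel the leading residual terms with a quartic corrector and remove the rest using permutation symmetry. The factors then follow a noisy gradient flow of the convex Sinkhorn potential, which we couple to independent one-dimensional diffusions. Appendix B gives the proof.

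**Explanation of the theorem.** Take a square layer with $\Theta\ll d\ll\Theta^2$ and a horizon covered by both theorems. The Kronecker shares converge to $S$, and $N_t\to1$. On the same data, the entrywise shares concentrate on a vanishing fraction of the layer, and $N_t\to\infty$.

The limit $S$ generally differs from the target of the log-space fit. Applied to the true second moments, that fit equalizes the *geometric* means of the shares across rows and columns. The loop equalizes their *arithmetic* means.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas for feed-forward layers, using $B$, $L$ and $\beta_2$ from Anonymous (2027). We take $\sigma=1$ and $b=B/L$ for illustration.

Table 1: Capacity and limiting noise inflation. These are evaluations of the formulas, not experiments.

| Model | Layer | Θ | d/Θ | m/Θ | Kronecker inflation |
|---|---|---|---|---|---|
| ViT-small | 1536 × 384 | 12,987 | 45 | 0.12 | 1.17 |
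| GPT-2 | 3072 × 768 | 13,158 | 179 | 0.23 | 1.39 |
| ViT-large | 4096 × 1024 | 6,711 | 625 | 0.61 | 3.03 |
| RoBERTa-base | 3072 × 768 | 502 | 4,700 | 6.12 | ∞ |

The first three layers lie in the range where the two versions separate. The reported fine-tuning runs are shorter than the horizons in our theorems, and far shorter in the Kronecker case. The table therefore describes long-run behavior and does not explain the reported accuracies.

## 6 RELATED WORK

**Learned clipping geometry.** The closest works are Ganesh et al. (2025) and Anonymous (2027). Theorem 4.1 shows that, under calibration, recovery of the noiseless entrywise preconditioner cannot persist when $d\gg\Theta$. Theorem 4.2 evaluates the realized noise energy for the implemented version of SCP-Clip. Among recent alternatives, Tasnim et al. (2026) clamp the variance estimates, and Xu et al. (2026) prove convergence assuming a uniform lower bound on the learned geometry. Our bounds on the geometry are derived from the dynamics. Outside privacy, row–column factorization is used to save memory (Shazeer & Stern, 2018), and Sinkhorn normalization has been applied explicitly to gradients (Scetbon et al., 2025).

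**Multiplicative noise.** The entrywise recursion is of GARCH type. Inverse-Gamma equilibria are classical for GARCH diffusions (Nelson, 1990) and wealth condensation (Bouchaud & Mézard, 2000). Dirichlet equilibria arise in stochastic replicator dynamics (Hofbauer & Imhof, 2009), and Chatterjee & Pal (2010) study concentration of weights under rank-based drifts. These works inform our proofs, but they do not treat arbitrary adaptive signals or a retained factorization residual. Our corrector follows the standard idea of eliminating fast variables near an attracting manifold (Katzenberger, 1991), here with estimates uniform in a growing dimension.

## 7 CONCLUSION

An entrywise preconditioner learned from its own releases supports at most order Θ parameters. Its Kronecker approximation supports Θ rows and Θ columns, with an explicit limiting law. Both results omit the numerical stabilizer. The limiting law also assumes stationary magnitudes, exact calibration and a constant initial state. Removing these assumptions remains open.

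## A PROOF OF THE CAPACITY BOUND

Index the entries by $j\le d$. We may assume $2k<d$.

**1. Separating noise from signal.** The distribution function $H_\mu$ of $(\xi+\mu)^2$ satisfies $H_\mu\le H_0$. Thus $\chi_j=H_0^{-1}(H_{\mu_j}(z_j))\le z_j$. Given the past and $\mu_t$, the $\chi_j$ are independent $\chi^2_1$ variables. Put

$$\ell_j=\log(1+\gamma\chi_j),\qquad X_j=\mathbb E_t\ell_j-\ell_j,\qquad \pi_j=\log(1+\gamma z_j)-\ell_j.$$

We have $0\le\pi_j\le\gamma(z_j-\chi_j)$ and $\mathbb E_t\ell_j^2\le3\gamma^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E_t\sum_j\pi_j\le\gamma b,\qquad \mathbb E_te^{\nu X_j}\le e^{3\nu^2\gamma^2/2}\quad(\nu\ge0). \tag{3}$$

By (1), $w_t\propto e^{y_t}$, where $y_t=\log w_0+\sum_{t'<t}(X_{t'}-\pi_{t'})$.

**2. A smoothed top-k average.** With $\mathrm{Ent}$ the binary entropy, define

$$\Psi(y)=\frac1k\max\Big\{\sum_j\big(f_jy_j+\mathrm{Ent}(f_j)\big):f\in[0,1]^d,\ \sum_jf_j=k\Big\}.$$

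The maximizer is $f_j=1/(1+e^{c-y_j})$ for some $c$. Put $q_j=f_j(1-f_j)$ and $Q=\sum q_j$.

At most $2k$ indices have $y_j\ge c$. Every other index satisfies $e^{y_j-c}\le4q_j$, while $\sum_je^{y_j-c}\ge k$. Therefore

$$\mathrm{Tail}_{2k}(w)\le4Q/k. \tag{4}$$

**3. The gain from diffusion.** Let $\epsilon_j=1$ if $\chi_j$ is below its median and $\epsilon_j=-1$ otherwise. That median is below $1/2$, and $\Pr(\chi_j\ge2)>0.15$. Hence

$$\mathbb E_t\epsilon_jX_j=\mathbb E_t|\ell_j-\operatorname{med}\ell_j|\ge0.15\log\frac{1+2\gamma}{1+\gamma/2}\ge\frac{\min(\gamma,1)}{14}\ge2\vartheta,$$

where $\vartheta=(\eta\kappa_*/28)\mathbf 1\{\kappa_t\ge\kappa_*\}$.

The vector $f'_j=f_j+\vartheta q_j(\epsilon_j-\sum_iq_i\epsilon_i/Q)$ is feasible. At $y$, its objective falls short of $k\Psi(y)$ by $\sum\mathrm{KL}(f_j'\|f_j)\le\sum(f'_j-f_j)^2/q_j$. Write $Q'=Q-\sum q_j^2/Q\ge(Q-1/4)_+$. Independence gives

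$$\mathbb E_t\sum_j(f_j'-f_j)X_j\ge2\vartheta^2Q',\qquad\mathbb E_t\sum_j(f_j'-f_j)^2/q_j=\vartheta^2Q'.$$

Testing $\Psi(y+X-\pi)$ with $f'$ and using (3), we obtain

$$\mathbb E_t\Psi(y_{t+1})-\Psi(y_t)\ge\big(\vartheta^2(Q-\tfrac14)-\gamma b\big)/k. \tag{5}$$

**4. Summation.** Since $\pi\ge0$, we have $\Psi(y_T)-\Psi(y_0)\le\max_j\sum_tX_{t,j}$. The exponential supermartingales from (3) and Jensen's inequality bound the expectation of this maximum by $\nu^{-1}\log d+\frac32\nu\,\mathbb E\sum_t\gamma_t^2$. As $\gamma_t\le2\eta\kappa_t$, optimizing $\nu$ gives $\eta\bar\kappa\sqrt{24T\log d}$. Summing (5) and applying (4) proves part (a).

**5. Exact calibration.** In part (b) we may assume $d>2k\gg\Theta$. Calibration gives $\kappa_t=\tau^2\sum s_j^2/v_{t,j}$. By convexity,

$$\mathbb E_t\kappa_{t+1}^2\le\kappa_t^2\,\beta^{-2}\,\mathbb E_t(1+\gamma\chi_1)^{-2}.$$

For small $\eta$, the multiplier of $\kappa_t^2$ is at most $1-\eta$ when $\kappa_t\ge2$, and at most $1+3\eta$ always. Thus $\mathbb E\kappa_t^2\le16$.

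It remains to show that small gains are rare. Put

$$D=\log\sum_j w_je^{X_j}-\log\sum_j w_je^{X_j-\pi_j}\ge0,\qquad J_t=-\operatorname{avg}\log(dw_t)\ge0 .$$

By (3), $\mathbb E_t(J_{t+1}-J_t)\le\frac32\gamma^2+\gamma b/d-\mathbb E_tD$. Since $J_0=O(1)$, the time average of $\mathbb ED$ is $O(\eta^2)$.

Next, $\log\kappa_{t+1}-\log\kappa_t=I-D$, where $I=-\log\beta+\log\sum w_je^{-\ell_j}$ lies between $\eta-\gamma\sum w_j\chi_j$ and $2\eta$. Hence $\mathbb EI^2=O(\eta^2)$, and $\mathbb E_tI\ge\eta/2$ when $\kappa_t\le1/4$.

Define $\psi\ge0$ by $\psi(0)=0$ and $\psi'(x)=-\min\{1,(\log\frac14-x)_+\}$. Then

$$\psi(x+I-D)\le\psi(x)+\psi'(x)I+I^2/2+D.$$

Telescoping at $x=\log\kappa_t$ gives $\Pr(\kappa_t\le1/(4e))=O(\eta)$ for uniform $t$. Part (a) now yields $\mathbb E\,\mathrm{Tail}_{2k}(w_t)\to0$.

Finally, choose $\Theta\ll k\ll d$. By Cauchy–Schwarz, $N_t\gtrsim\operatorname{avg}(dw_t)^{-1}\ge(1-2k/d)^2/\mathrm{Tail}_{2k}(w_t)$, which diverges in probability. □

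## B PROOF OF THE LIMITING LAW

Let $\mathsf Mx\in\mathbb R^m$ be the vector of row means of $x$ minus $\operatorname{avg}x$, and put $R_t=\mathsf M(r_t^2)$. Let $p_t$ be the vector of row sums of $w_t$. For vectors and operators, a prime denotes the column analogue. Every statement about rows also holds for columns.

Set

$$\Lambda=\log(1/\eta),\qquad\Gamma=\eta^{-1/100},\qquad h=b\eta/d .$$

We repeatedly use $\eta^{-1/2}\lesssim n\asymp m\lesssim\eta^{-1}$. Let $t_*$ be the minimum of $T$ and the first time at which one of the following fails:

$$d\|w_t\|\le\Gamma,\qquad\|r_t\|\le\Gamma\sqrt\eta,\qquad\|R_t\|,\|R_t'\|\le\Gamma^5\eta/\sqrt n,\qquad|\log\kappa_t|\le\Gamma^2\sqrt\eta. \tag{6}$$

All one-step estimates below are on $\{t<t_*\}$. On that event, $|\gamma-\eta|=O(\Gamma^2\eta^{3/2})$ and $\|\mu\|^2=O(\Gamma/d)$.

A random quantity has *size* $A$ if, for each fixed $k$, its coordinates have $L^k$ norm at most $A$ times a polynomial in $\Lambda$. For example, $\|z\|$ has size 1. By Burkholder's inequality, a sum of martingale differences of size $A$ with deterministic weights $c$ has size $A\|c\|_2$. By Markov's inequality, polynomially many quantities of size $A$ are all at most $\Gamma^{1/2}A$ with probability $1-o(1)$.

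**Lemma B.1 (Fast variables).** *With probability $1-o(1)$, the bounds on $r,R,R'$ and $\kappa$ in (6) hold for all $t\le t_*$.*

*Proof.* We have $r_{t+1}=r+\Pi^\perp\Delta$, $\Delta=\gamma e^{-r}z+O(\eta^2z^2)$ and $\mathbb E_tz=1+bw$. Since $\Pi^\perp$ annihilates constants, fixes $r$, and has norm at most 4,

$$\mathbb E_t\Pi^\perp\Delta=-\eta r+O(\Gamma^3\eta^2).$$

The centered increment has size $\eta$.

Next, $R_{t+1}-R=\mathsf M\big(2r\,\Pi^\perp\Delta+(\Pi^\perp\Delta)^2\big)$. The difference $\Pi^\perp\Delta-\gamma\Pi^\perp\xi^2$ has size $\Gamma\eta^{3/2}$. The matrix $\mathbb E(\Pi^\perp\xi^2)^2$ is constant, so $\mathsf M$ annihilates it. Thus

$$\mathbb E_t(R_{t+1}-R)=-2\eta R+O(\Gamma^4\eta^{5/2}).$$

Because $\Pi^\perp$ is an orthogonal projection, each coordinate of $\mathsf M(r\,\Pi^\perp\xi^2)$ is a linear form in $\xi^2-1$ with coefficient $\ell_2$ norm $O(\|r\|/\sqrt n)$. The centered increment of $R$ therefore has size $\Gamma^2\eta^{3/2}/\sqrt n$.

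Finally, calibration gives $\log(\kappa_{t+1}/\kappa_t)=-\log\beta+\log\sum we^{-\Pi\Delta}$. Its conditional mean is

$$\eta(1-\kappa_t)+O(\Gamma\eta^{3/2})=-\eta\log\kappa_t+O(\Gamma\eta^{3/2}),$$

and its centered part has size $\eta$.

All three recursions start at zero. Unrolling them produces geometric weights with $\ell_1$ norm $O(1/\eta)$ and $\ell_2$ norm $O(\eta^{-1/2})$. With probability $1-o(1)$, for all $t\le t_*$,

$$\|r_t\|=O(\Gamma^{1/2}\sqrt\eta),\qquad\|R_t\|=O(\Gamma^4\eta/\sqrt n),\qquad|\log\kappa_t|=O(\Gamma\sqrt\eta).\qquad□$$

**Lemma B.2 (Symmetry).** *Let $F$ be a power series mapping matrices with zero row and column sums to vectors in $\mathbb R^m$ with zero sum. Suppose that $F$ commutes with row permutations, is invariant under column permutations, and has absolute coefficient sum $O(1)$ in each coordinate. Then, for $\|r\|\le1$,*

$$\|F(r)\|=O\big(\|\mathsf M(r^2)\|+\|r\|^3\big).$$

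*Proof.* Each homogeneous part inherits the symmetries, and we may symmetrize its coefficients. The constant part has equal coordinates and zero sum, so it vanishes. The linear part of $F_i$ combines the sum of row $i$ and the total sum, so it also vanishes.

In the quadratic part of $F_i$, the coefficient of $r_{kl}r_{k'l'}$ has the form $A_{kk'}+\tilde A_{kk'}\mathbf 1\{l=l'\}$. The first term contributes nothing because rows sum to zero. The matrix $\tilde A$ is a combination of

$$1,\quad\mathbf 1\{k=i\},\quad\mathbf 1\{k'=i\},\quad\mathbf 1\{k=k'\},\quad\mathbf 1\{k=k'=i\}.$$

The first three contribute nothing because columns sum to zero. Since the output has zero sum, the quadratic part equals $c\,\mathsf M(r^2)$.

To see that $c=O(1)$, evaluate at $r=(e_1-e_2)y^\top$, where $y$ is a balanced sign vector with one zero entry if $n$ is odd. The higher parts are $O(\|r\|^3)$. □

Write

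$$w_{t,ij}=S_{ij}e^{a_{t,i}+a'_{t,j}}/Z_t,\qquad\operatorname{avg}a_t=\operatorname{avg}a'_t=0.$$

Then $a_t+\mathsf Mx_t$ is constant in time and $\|a_0\|=O(1)$. Jensen's inequality gives $Z_t\ge1$. Introduce the slow time $u$ by $a(u)=a_{\lfloor u/h\rfloor}$, and likewise for $p$ and $w$.

**Lemma B.3 (Effective dynamics).** *On an extended probability space there are independent Brownian motions $W_i,W'_j$, with variances $2\lambda,2\lambda'$ per unit time, for which the following holds with probability $1-o(1)$. For all $i$ and all $0\le u_0\le u\le\min(u_0+\Lambda^2,ht_*)$,*

$$a_i(u)-a_i(u_0)=\int_{u_0}^u(1-mp_i)+W_i(u)-W_i(u_0)+O(\eta^{2/5}). \tag{7}$$

*Proof.* **1. The corrector.** For a polynomial map $U$, define $\mathcal LU(r)=DU(r)[\Pi^\perp e^{-r}]$. We have $\Pi^\perp e^{-r}=-r+O(\|r\|^2)$. If $U$ is homogeneous of degree $k$, Euler's identity shows that $\mathcal LU$ equals $-kU$ plus terms of higher degree.

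The series $\mathsf Me^{-r}$ starts in degree two. For $k=2,3,4$ in turn, let $U_k$ be $1/k$ times the degree-$k$ part of $\mathsf Me^{-r}+\mathcal L\sum_{2\le j<k}U_j$. Then $U_2=\mathsf M(r^2)/4$, and $U=U_2+U_3+U_4$ satisfies

$$\mathsf Me^{-r}+\mathcal LU(r)=O(\|r\|^5). \tag{8}$$

The map $U$ is built from a fixed number of entrywise products and applications of $\mathsf M$ and $\Pi^\perp$. It therefore has the symmetries in Lemma B.2, and its absolute coefficient sums are bounded independently of $m,n$.

Put $\Phi_t=\mathsf Mx_t+U(r_t)$. Expanding (1) in $\gamma$ gives

$$\Phi_{t+1}-\Phi_t=\sum_{k=1}^3\gamma^kF_k(r,z)+\text{a remainder of size }\eta^4.$$

Here $F_k$ is homogeneous of degree $k$ in $z$ and has bounded absolute coefficient sums as a series in $(r,z)$. In particular,

$$F_1(r,z)=\mathsf M(e^{-r}z)+DU(r)[\Pi^\perp(e^{-r}z)].$$

**2. The drift.** By (2) and (8),

$$\mathbb E_tF_1=b\,\mathsf Mw+O(\|r\|^5+\|r\|\|w\|),\qquad\mathsf Mw=(mp-1)/d .$$

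Given $\mu$, the expectation of a monomial of degree at most three in $z$ differs from its value at $\mu=0$ by $O(\|\mu\|^2)$. Moreover, Lemma B.2 applies to $r\mapsto\mathbb EF_k(r,\xi^2)$. For $k=2,3$ this gives

$$\mathbb E_tF_k=O(\|R\|+\|r\|^3+\Gamma/d).$$

Substituting (6) and using $n=O(1/\eta)$, we obtain

$$\mathbb E_t(\Phi_{t+1}-\Phi_t)=h(mp-1)+O(h\Gamma^5\sqrt\eta).$$

**3. The fluctuations.** The centered increment equals $\eta\mathsf M\xi^2$ plus a martingale difference of size $\Gamma^2\eta/n$. There are three contributions to check.

- The terms of order $\gamma^2$ and higher have size $\eta^2=O(\eta/n)$.
- The term $\gamma F_1(r,z-\xi^2)$ has size $\eta\sqrt{\Gamma/d}$.
- The term $\gamma F_1(r,\xi^2-1)-\eta\mathsf M\xi^2$ is linear in $\xi^2-1$. The parts due to $\gamma-\eta$, $e^{-r}-1$ and $U_2$ have coefficient $\ell_2$ norm $O(\Gamma^2\eta^{3/2}/\sqrt n)$. Those due to $U_3$ and $U_4$ have norm $O(\Gamma^2\eta^2)$.

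Over $O(\Lambda^2/h)$ steps, the drift and martingale errors total $O(\Gamma^6\sqrt\eta)=O(\eta^{2/5})$. This holds simultaneously for all windows with probability $1-o(1)$. Lemma B.1 gives $U(r_t)=O(\Gamma^2\eta)$, so increments of $\Phi$ may be replaced by increments of $-a$.

**4. Brownian approximation.** We use the theorem of Komlós et al. (1976). Partial sums of i.i.d. centered variables with a finite exponential moment near zero can be coupled to a Brownian motion of the same variance so that the maximal error up to time $T$ exceeds $c_1\log T+x$ with probability at most $c_2e^{-c_3x}$.

Apply this independently to each sequence $\xi_{t,ij}^2-1$, with $x=\Lambda^2$. After applying $-\eta\mathsf M$, the error is $O(\eta\Lambda^2)$. The centered row means and centered column means of the Brownian matrix are independent, by orthogonality. In slow time, adding to each of these two vectors an independent scalar Brownian motion of variance $2\lambda/m=2\lambda'/n=2\eta/b$ makes all coordinates independent, with the stated variances. The added motions and the rounding of times contribute $O(\eta^{2/5})$ on every window. □

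**Lemma B.4 (Confinement).** *Fix $\delta\in(0,1/2]$. With probability $1-o(1)$, we have $t_*=T$ and*

$$-O(1)-E_i^-(u)\le a_i(u)\le O(1)+E_i^+(u),\qquad Z(u)=O(1)$$

*at all grid times $u=ht\le hT$. For each fixed $u$, the variables $E_i^-(u)$ and $E_i^+(u)$ are stochastically dominated by exponentials with means $\lambda/(1-\delta)$ and $O(1)$, respectively.*

*Proof.* Put $A=\operatorname{avg}e^a\ge1$. Since $S_{ij}\asymp1/d$, there is a constant $K$ with

$$e^{a_i}/(KA)\le mp_i\le Ke^{a_i}/A. \tag{9}$$

For a large constant $\nu$, define

$$E_i^-(u)=\sup_{u_0\le u}\big[W_i(u_0)-W_i(u)-(1-\delta)(u-u_0)\big],$$

$$E_i^+(u)=\sup_{u_0\le u}\big[W_i(u)-W_i(u_0)-\nu(u-u_0)\big].$$

Each family is independent across $i$. The formula for the maximum of a drifted Brownian motion gives exponential domination, with means $\lambda/(1-\delta)$ and $\lambda/\nu$.

Taking $\nu$ large gives $e^{2E_i^+}$ as many bounded moments as we require. Since $m\gtrsim\eta^{-1/2}$ and $T$ is polynomial in $1/\eta$, moment inequalities and a union bound show that, with probability $1-o(1)$, at all grid times

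$$\operatorname{avg}E^-=O(1),\qquad\operatorname{avg}e^{2E^+}\le3,\qquad\max_iE_i^+\le\Lambda/400 .$$

The rest of the argument is pathwise, for $u\le ht_*$.

By (9), the drift $1-mp_i$ is at least $1-\delta/2$ whenever $a_i$ is below a constant level, which we choose below $-\|a_0\|$. Apply (7) from the last grid time at which $a_i$ was above that level. Concatenating windows costs $O(\eta^{2/5})(1+u-u_0)$, whose linear part is absorbed by the spare drift $\delta/2$. This gives $a_i\ge-O(1)-E_i^-$. As $a$ is centered, $\operatorname{avg}|a|\le K_1$ for a constant $K_1$.

Let $A_*$ be the maximum of $A$ up to time $t_*$. Above the level $\max\{\|a_0\|,\log(K(\nu+2)A_*)\}$, the drift is at most $-\nu-1$. The same last-time argument gives

$$e^{a_i}\le K_2A_*e^{E_i^+}.$$

For any $\ell>0$, at most a fraction $K_1/\ell$ of the rows have $a_i>\ell$. By Cauchy–Schwarz,

$$A_*\le e^\ell+K_2A_*\sqrt{3K_1/\ell}.$$

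A large constant $\ell$ yields $A_*=O(1)$. This proves the upper bound on $a_i$, and $Z\lesssim AA'=O(1)$.

It also gives $d\|w\|\lesssim e^{\max a+\max a'}=O(\eta^{-1/200})<\Gamma$. Together with Lemma B.1, this shows that no condition in (6) fails at $t_*$. Hence $t_*=T$. □

**Proof of Theorem 4.2(a).** Let $Y_i$ solve

$$dY_i=(1-e^{Y_i})\,du+dW_i,$$

started independently from its stationary density, which is proportional to $\exp((y-e^y)/\lambda)$. Define $Y'_j$ likewise. At each time, $G_i=e^{Y_i}$ and $G'_j=e^{Y'_j}$ have the joint law stated in the theorem.

Put $Z^*=\sum S_{ij}G_iG'_j$ and $w^*_{ij}=S_{ij}G_iG'_j/Z^*$. The row sums of $w^*$ satisfy

$$mp_i^*=G_i(1+\epsilon_i)/Z^*,\qquad\epsilon_i=\sum_jmS_{ij}(G_j'-1).$$

Both $\epsilon_i$ and $Z^*-1$ have $L^k$ norms $O(n^{-1/2})$. The variable $1/Z^*\lesssim1/(\operatorname{avg}G\cdot\operatorname{avg}G')$ has bounded moments of each fixed order for small $\eta$, because these averages are Gamma variables of growing shape. Consequently

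$$\varphi=\big(\operatorname{avg}(G-mp^*)^2+\operatorname{avg}(G'-np^{*\prime})^2\big)^{1/2}$$

satisfies $\mathbb E\varphi=O(n^{-1/2})$.

Fix a constant $H$ and a window $[u_0,u_0+H]\subset[0,hT]$. Let $f(u)$ be the centered part of the vector

$$a(u_0)-Y(u_0)+\int_{u_0}^u(G-mp).$$

By (7), $f$ is within $O(\eta^{2/5})$ of the centered part of $a-Y$. Pinsker's inequality gives

$$\langle a-Y,p-p^*\rangle+\langle a'-Y',p'-p^{*\prime}\rangle=\sum(w-w^*)\log(w/w^*)\ge\|w-w^*\|_1^2 .$$

Therefore $V=\frac12\big(\operatorname{avg}f^2+\operatorname{avg}(f')^2\big)$ satisfies

$$\frac{dV}{du}\le-\|w-w^*\|_1^2+\varphi\sqrt{2V}+O(\eta^{2/5}).$$

By Lemma B.4, $V(u_0)$ is bounded in probability, uniformly in $u_0$ and independently of $H$. Also, the integral of $\varphi$ over the window tends to zero in probability. Grönwall's inequality bounds $V$ on the window, and integration gives

$$\frac1H\int_{u_0}^{u_0+H}\|w-w^*\|_1^2\,du\le\frac{V(u_0)}H+o_P(1).$$

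The left side is at most 4. Since $hT\to\infty$, we may average over consecutive windows, let $\eta\to0$, and then let $H\to\infty$. This shows that $\mathbb E\|w-w^*\|_1^2\to0$ at a uniformly random time. As $Z^*\to1$, part (a) follows. □

**Proof of Theorem 4.2(b).** Write $N_t=\sum\alpha_{ij}S_{ij}/w_{t,ij}$, where the weights $\alpha\propto s^2/S$ sum to one and are $O(1/d)$. For $\ell>0$, the function $\phi_\ell(x)=\min(1/x,\ell)$ is bounded and Lipschitz. The sum $\sum\alpha_{ij}\phi_\ell(G_iG_j')$ has variance $O(1/n)$. Part (a) thus gives

$$\sum_{ij}\alpha_{ij}\phi_\ell(w_{t,ij}/S_{ij})\to\mathbb E\phi_\ell(GG')$$

in probability. Here $G,G'$ are independent mean-one Gamma variables of variances $\lambda_0,\lambda_0'$, with variance zero meaning the constant 1.

We have $\mathbb EG^{-1}=1/(1-\lambda_0)$ if $\lambda_0<1$, and $\mathbb EG^{-1}=\infty$ otherwise. Letting $\ell\to\infty$ proves the divergent case and the lower bound in the finite case.

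In the finite case, choose $q>1$ and $\delta>0$ with $q\max(\lambda_0,\lambda_0')<1-\delta$. Lemma B.4 gives

$$\operatorname{avg}(S/w_t)^q=Z_t^q\,\operatorname{avg}e^{-qa_t}\,\operatorname{avg}e^{-qa_t'}=O_P(1).$$

Truncation at $\ell$ therefore changes $N_t$ by $O_P(\ell^{1-q})$. Letting $\ell\to\infty$ proves the matching upper bound. □
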